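# Diagonal deletion and dimension-free concentration in exchangeable multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-adjusted spectral method of Lei and Lin adds up squared adjacency matrices after deleting their diagonals. We ask what this deletion does to the noise, as opposed to the bias. Consider independent centered random matrices with zero diagonal whose laws are invariant under relabeling within $K$ balanced communities. We prove that the noncommutative Khintchine inequality holds for their sum with $K$ in place of the dimension, and that this is optimal. When the communities are not too small, we determine the norm of the sum up to universal constants. No condition is placed on sparsity or on the dependence among the entries of a summand. Consequently, for $L$ sparse layers on $n$ nodes with density $\rho$ and dependent edges, a trimmed version of the method is consistent once $L^{1/2}n\rho\to\infty$. Over this class of models, the same condition is necessary for every estimator.

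## 1 Introduction

A multi-layer network consists of several graphs on one set of nodes, for instance gene co-expression graphs measured at successive stages of development. The layers often share a community structure that none of them reveals alone. The statistical task is to pool the layers without letting their signals cancel.

Lei and Lin (2023) proposed applying spectral clustering to

$$
S_0=\sum_{\ell=1}^L (A_\ell^2-D_\ell),
$$

where $A_\ell$ and $D_\ell$ are the adjacency and degree matrices of layer $\ell$. Squaring prevents cancellation, and subtracting $D_\ell$ deletes a diagonal that would bias the eigenvectors. In a stochastic block model (SBM) with density $\rho\lesssim 1/n$, they proved consistency when $L^{1/2}n\rho\gg\log^{1/2}(L+n)$.

Their proof treats the noise as a quadratic form in independent edges. The networks in their application, however, are thresholded correlation matrices, in which the three sides of a triangle are functions of the same three expression profiles. Two features of $A_\ell^2-D_\ell$ persist in natural models for such data: its diagonal is zero, and its law does not change when nodes are relabeled within communities. *Are these two features alone enough to control the noise?*

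Existing inequalities do not give a sharp answer. For a general sum of independent $n\times n$ matrices, the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) loses a factor $\sqrt{\log n}$. The comparison theorems of Brailovskaya and van Handel (2024) and Tropp (2026) often remove this factor, but they add $\log n$ times a bound on the summands, a term that dominates in very sparse networks. Seginer (2000) found a formula without logarithms for matrices with i.i.d. entries. For permutation-invariant matrices, Au et al. (2021) proved asymptotic freeness over the diagonal, which describes spectral distributions rather than norms. Tikhomirov and Youssef (2016) compared the norm of one such matrix with that of a corner submatrix.

Our main contribution, in Section 4, is a positive answer. For independent centered symmetric matrices $Z_\ell$ with these two features and $K$ balanced communities,

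$$
c\,\mathbb E\Big\|\sum_\ell Z_\ell^2\Big\|^{1/2}\le \mathbb E\Big\|\sum_\ell Z_\ell\Big\|\le C\sqrt{\log (2K)}\;\mathbb E\Big\|\sum_\ell Z_\ell^2\Big\|^{1/2}.
$$

We also prove an analogue of Seginer's formula, and a local version that remains valid after data-dependent removal of nodes.

Our second contribution, in Section 3, is the threshold for consistent community estimation with dependent edges. Lei and Lin asked whether the rate $L^{1/2}$ is unavoidable. For a two-block SBM, Lei, Zhang and Zhu (2024) showed that $Ln\rho\to\infty$ suffices statistically, and that $L^{1/2}$ is a computational barrier under the low-degree conjecture. Bhattacharyya and Chatterjee (2020) allowed dependence between block-model layers. Zhou and Zhu (2026) removed the logarithm for independent edges, using an estimator not known to run in polynomial time. We show that in a much larger class of models the threshold is exactly $L^{1/2}n\rho\to\infty$, with no computational assumption, and that a spectral method attains it.

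## 2 Community estimation with exchangeable layers

Let $\theta\in[K]^n$ partition the nodes into communities $\mathcal I_1,\dots,\mathcal I_K$ of sizes $n_1,\dots,n_K$. Put $n_{\min}=\min_k n_k$ and $\alpha=n_{\min}/n$. Let $\Theta$ be the $n\times K$ membership matrix, and $\tilde\Theta$ its version with unit columns. The error $d(\hat\theta,\theta)$ is the number of mis-clustered nodes, minimized over permutations of the labels.

We write $\|\cdot\|$ for the operator norm and $\mathcal H(Z)$ for $Z$ with its diagonal set to zero. A matrix is *hollow* if $Z=\mathcal H(Z)$.

**Definition 1.** A random symmetric matrix $Z$ is *block-exchangeable* if $\Pi Z\Pi^\top$ has the law of $Z$ for every permutation matrix $\Pi$ that maps each community to itself.

Our model is that $A_1,\dots,A_L$ are independent block-exchangeable adjacency matrices of simple graphs. They need not have the same law.

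**Example 1.** The model includes the multi-layer SBM, and its versions with degrees fixed at a common value within each community. It also includes thresholded sample correlation matrices of Gaussian data, when the population correlation of two distinct variables depends only on their communities and the layer.

### 2.1 A second role for the diagonal

Symmetry alone does not remove the logarithm. Let each $Z_\ell$ be diagonal with independent random signs. Then $\sum_\ell Z_\ell^2=LI$, but $\mathbb E\|\sum_\ell Z_\ell\|\asymp\sqrt{L\log n}$ for $L\ge\log n$.

Free probability suggests why hollow matrices behave better. For variables that are free over the diagonal, being centered means being hollow. Centered free sums obey a dimension-free inequality of Voiculescu (1998), extended to freeness over a subalgebra by Junge (2005). Section 4 gives a finite-dimensional counterpart that is uniform in $n$ and $L$.

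### 2.2 Trimmed bias-adjusted spectral clustering

The matrix $W_\ell=A_\ell^2-D_\ell$ is hollow and block-exchangeable. Hence

$$
\mathbb ES_0=\mathcal H(\Theta M\Theta^\top),
$$

where $M_{kl}$ is the expected number of common neighbors, summed over layers, of two distinct nodes in communities $k$ and $l$. Define

$$
w_{\ell,i}=\sum_j W_{\ell,ij},\qquad \omega_i=\sum_\ell w_{\ell,i}^2 .
$$

Thus $w_{\ell,i}$ counts the two-edge paths that start at $i$ in layer $\ell$.

Given $\eta\ge0$, the estimator discards the $\lfloor\eta n\rfloor$ nodes with the largest $\omega_i$ and labels them arbitrarily. It then takes the $K$ eigenvectors of the remaining principal submatrix of $S_0$ with the largest absolute eigenvalues, and applies constant-factor approximate $K$-means to their rows. The choice $\eta=0$ is the method of Lei and Lin. Trimming is a standard device for sparse graphs (Feige and Ofek, 2005; Le, Levina and Vershynin, 2017).

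## 3 Consistency of trimmed bias-adjusted spectral clustering

**Assumption 1.** For a constant $c\in(0,1)$:

(a) $K$ is fixed and $n_{\min}\ge cn$;

(b) the singular values of $nM$ lie in $[\gamma,\gamma/c]$ for some $\gamma>0$.

We measure the noise by $V=\max_i\mathbb E\omega_i$ and $V^*=\mathbb E\max_i\omega_i$. In this section, $C$ depends only on $c$, $K$ and the approximation factor.

**Theorem 1.** *Let the layers be independent and block-exchangeable, and let Assumption 1 hold.*

*(a) If $\eta=0$, then $\mathbb E\,n^{-1}d(\hat\theta,\theta)\le C(n^{-2}+V^*/\gamma^2)$.*

*(b) If $0<\eta\le c/2$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$
n^{-1}d(\hat\theta,\theta)\le \eta+C\Big(\frac1{n^2}+\frac{V}{\eta\,\delta^2\gamma^2}\Big).
$$

The theorem reduces consistency to a second-moment calculation at a single node. To express this in terms of density, we use the following condition.

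**Assumption 2.** Any given tree with $j\in\{2,3,4\}$ edges is contained in any given layer with probability at most $\rho^j$. Moreover, $\gamma\ge cLn^2\rho^2$.

**Corollary 2.** *Under Assumptions 1 and 2, suppose that $s=L^{1/2}\min(n\rho,1)\to\infty$, and take $\eta=1/s$. Then $n^{-1}d(\hat\theta,\theta)=O_P(n^{-2}+s^{-1})$.*

**Example 2.** In an SBM with edge probabilities $\rho B_\ell$, we have

$$
M=\rho^2\sum_\ell B_\ell\operatorname{diag}(n_1,\dots,n_K)B_\ell+O(L\rho^2).
$$

For balanced communities, both assumptions therefore follow from Lei and Lin's condition $\lambda_{\min}(\sum_\ell B_\ell^2)\gtrsim L$. The same is true for block-exchangeable layers with these marginals whose edges are only four-wise independent.

**Example 3.** Suppose that in each layer the nodes have independent latent positions that determine the edges. If every fixed position is adjacent to any given node with probability at most $\rho$, the tree condition follows by removing leaves one at a time. In such graphs a constant fraction of two-edge paths may close into triangles.

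The density requirement of Corollary 2 cannot be weakened.

**Theorem 3.** *Let $K=2$, $n\ge6$ and $0<n\rho\le1$. There are models with independent block-exchangeable layers, indexed by the $\theta$ with $n_{\min}\ge n/4$, that satisfy Assumptions 1 and 2 with an absolute constant $c$, and for which*

$$
\inf_{\hat\theta}\max_\theta\ \mathbb E\,n^{-1}d(\hat\theta,\theta)\ge \tfrac14\exp(-6Ln^2\rho^2)-2e^{-n/8}.
$$

The construction adapts the bipartite block model studied by Florescu and Perkins (2016). The three results are proved in Appendix C.

**Remark 1.** Corollary 2 and Theorem 3 match in the condition for consistency, but not in the rate of the error. When $n\rho\gg1$ and the edges are independent, Lei and Lin's error bound also improves with $n\rho$, whereas ours does not.

## 4 Matrix concentration inequalities

Throughout this section, $Z_1,\dots,Z_L$ are independent, mean-zero, block-exchangeable $n\times n$ matrices, and $Z=\sum_\ell Z_\ell$. All constants are universal. Let $\|Z\|_{2,\infty}$ be the largest Euclidean norm of a row. For a random scalar or matrix $\xi$, put $\|\xi\|_{L_q}=(\mathbb E\|\xi\|^q)^{1/q}$.

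### 4.1 Two-sided bounds

**Theorem 4.** *If the $Z_\ell$ are hollow, then*

$$
c\,\mathbb E\Big\|\sum_\ell Z_\ell^2\Big\|^{1/2}\le\mathbb E\|Z\|\le C\sqrt{\log(2/\alpha)}\ \mathbb E\Big\|\sum_\ell Z_\ell^2\Big\|^{1/2}.
$$

For equal communities, the factor is $\sqrt{\log(2K)}$. It is optimal whenever $n/K\ge2$. Indeed, let $Z_\ell$ be block diagonal with blocks $\varepsilon_{\ell k}\mathcal H(\mathbf 1\mathbf 1^\top)$ and independent signs $\varepsilon_{\ell k}$. The ratio of the two expectations is then

$$
L^{-1/2}\,\mathbb E\max_k\Big|\sum_\ell\varepsilon_{\ell k}\Big|\asymp\sqrt{\log(2K)}\qquad\text{for } L\ge\log(2K).
$$

The next result says that a large norm has only three possible causes: one row, one summand, or the action on the community indicators. It allows nonzero diagonals.

**Theorem 5.** *If $n_{\min}\ge n^{19/20}$ and $1\le q\le2+\log n$, then*

$$
\|Z\|_{L_q}\asymp \big\|\,\|Z\|_{2,\infty}\big\|_{L_q}+\big\|\max_\ell\|Z_\ell\|\,\big\|_{L_q}+\|Z\tilde\Theta\|_{L_q}.
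$$

Theorem 5 applies to $S_0-\mathbb ES_0$. It applies equally if $A_\ell^2-D_\ell$ is replaced by any integrable symmetric matrix function of $A_\ell$ that commutes with relabeling, such as a motif count or a normalized Laplacian.

### 4.2 A local bound

Both upper bounds follow from an inequality in which a heavy row affects only the vectors that put mass on it. Define

$$
r_i=\sum_\ell\|Z_\ell e_i\|^2,\qquad \lambda=\max\Big\{\max_\ell\|Z_\ell\|,\ \max_k\Big(\frac1{n_k}\sum_{i\in\mathcal I_k}r_i\Big)^{1/2}\Big\}.
$$

**Theorem 6.** *Let the $Z_\ell$ be hollow and $n_{\min}\ge n^{19/20}$. There is a random variable $\zeta\ge0$, with $\|\zeta\|_{L_q}\le C\|\lambda\|_{L_q}$ for $1\le q\le2+\log n$, such that simultaneously for all unit vectors $x$,*

$$
|x^\top Zx|\le\zeta+16\Big(\sum_i r_ix_i^2\Big)^{1/2}+C\|Z\tilde\Theta\|.
$$

**Remark 2 (Comparison with Bernstein-type bounds).** Let $K=1$ and let the $Z_\ell$ be hollow, with $\|Z_\ell\|\le R$ and $\|Z_\ell\|_{2,\infty}\le R_0\le R$. Put $\sigma^2=\|\sum_\ell\mathbb EZ_\ell^2\|$. Then $\mathbb E\|Z\tilde\Theta\|^2\le\sigma^2$. Also $\mathbb Ee^{r_i/R_0^2}\le e^{2\sigma^2/R_0^2}$, so $\mathbb E\max_ir_i\le2\sigma^2+R_0^2\log n$. Theorem 6 gives

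$$
\mathbb E\|Z\|\le C\big(\sigma+R+R_0\sqrt{\log n}\big).
$$

The norm bounds of Brailovskaya and van Handel (2024) and Tropp (2026), which need no symmetry, are of order at least $\sigma+R\log n$. The gain can be a full factor $\log n$. This happens for $L=n$ and $Z_\ell=\mathcal H(\varepsilon_\ell\varepsilon_\ell^\top)$, with independent sign vectors $\varepsilon_\ell$.

The proof of Theorem 6 has three parts. First, pairing nodes at random and taking differences reduces $Z$ to a quadratic form $\sum_\ell X_\ell G_\ell X_\ell^\top$ in random signed permutation matrices. Second, a diagonal correction of the $G_\ell$ relates this form to a non-backtracking operator. Third, we bound the spectral radius of that operator by counting walks.

Non-backtracking operators were used to bound norms by Benaych-Georges, Bordenave and Knowles (2020) for independent entries, and by Bordenave and Collins (2019) for random lifts. The new difficulty here is that the $G_\ell$ are arbitrary $n\times n$ matrices and their number is unrestricted. The details are in Appendices A and B.

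## 5 Discussion

Diagonal deletion was introduced to correct a mean. Our results show that it also removes the one part of an exchangeable matrix that produces a dimensional factor in the Khintchine inequality. For the bias-adjusted method, independence of the edges can then be replaced by symmetry and a second-moment bound.

Several questions remain. The exponent $19/20$ comes from crude counting, and we expect Theorem 5 to hold with any fixed positive exponent, at the cost of its constants. We do not know whether $\log(2/\alpha)$ in Theorem 4 can be replaced by $\log(2K)$ for very unequal communities. The free inequality also suggests a sharp constant $2$ in front of $\max_i r_i^{1/2}$, which our pairing argument does not reach.

## Appendix A. Proofs for signed permutations

**Notation.** In this appendix, $n$ exceeds a large universal constant, $\alpha\ge n^{-1/20}/2$, and $p=\lceil2\log n\rceil$. We write $\operatorname{spr}$ for the spectral radius.

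Let $X_1,\dots,X_L$ be independent, uniformly distributed signed permutation matrices that preserve the communities. Put

$$
X=[X_1,\dots,X_L],\qquad N=X^\top X-I.
$$

The columns of $X$ are indexed by *slots* $s=(\ell,a)$, with layer $\ell$ and community $\theta_s=\theta_a$. We have $Xe_s=\varepsilon_se_{h(s)}$, where the signs $\varepsilon_s$ are independent of each other and of $h$. Thus $N$ is hollow, and $N_{ss'}=\varepsilon_s\varepsilon_{s'}\mathbb 1\{h(s)=h(s')\}$ for $s\ne s'$.

### A.1 Sums over Eulerian graphs

Bounds of the following kind appear in Mingo and Speicher (2012) and Nelson and Nguyen (2013). We include a short proof.

**Lemma 7.** *Let $F$ be symmetric with $\|F\|\le1$. Consider a connected loopless multigraph with at least one edge and all degrees even, and give each vertex $x$ a set $J_x$ of indices. Then*

$$
\Big|\sum_{\phi:\ \phi(x)\in J_x\ \forall x}\ \prod_{\text{edges }xy}F_{\phi(x)\phi(y)}\Big|\le\|F\|_F^2 .
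$$

*Proof.* Take an Euler circuit $x_1,\dots,x_m$, where $m\ge2$. We are summing $F_{i_1i_2}\cdots F_{i_mi_1}$ over $i_t\in J_{x_t}$, subject to $i_t=i_u$ whenever $x_t=x_u$. Write each constraint as $\mathbb 1\{i_t=i_u\}=\mathbb E\,\xi_{i_t}\xi_{i_u}$, using a fresh vector $\xi$ of independent signs for each pair $t<u$. The sum becomes $\mathbb E\operatorname{tr}(E_1F\cdots E_mF)$, where the $E_t$ are diagonal with entries in $\{0,\pm1\}$. This trace is at most $\|F\|_F^2\|F\|^{m-2}$ in absolute value. ∎

### A.2 The non-backtracking operator

**Lemma 8.** *Let $F=F_1\oplus\dots\oplus F_L$ be non-random, symmetric and hollow. Suppose that $\|F\|\le1$ and*

$$
\sum_{s:\,\theta_s=k}\|Fe_s\|^2\le n_k\quad\text{for all }k. \tag{1}
$$

*Then $\mathbb E\operatorname{spr}(FN)^{2p}\le C^{2p}$.*

*Proof.* **Step 1: Reduction to closed walks.** Let $\hat X$ be $X$ stacked on top of $I_{nL}$, and let $\Sigma=I_n\oplus(-I_{nL})$. Then $\hat X^\top\Sigma\hat X=N$ and $\hat X^\top\hat X=N+2I$. The matrix $T=(FN)^{p-1}F$ is symmetric, and $(FN)^p=T\hat X^\top\Sigma\hat X$ has the same nonzero eigenvalues as $\hat XT\hat X^\top\Sigma$. Hence

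$$
\operatorname{spr}(FN)^{2p}\le\|\hat XT\hat X^\top\|_F^2=\operatorname{tr}\big[T(N+2I)T(N+2I)\big]. \tag{2}
$$

Expand the trace over cyclic sequences of slots $s_1,\dots,s_{4p}$, whose steps alternate between *$F$-steps* and *$N$-steps*. In a nonzero term, consecutive slots differ, except possibly at the two steps belonging to $N+2I$. Each exception contributes a factor $2$. The signs multiply to $\prod_t\varepsilon_{s_t}$, so the expectation vanishes unless every slot occurs an even number of times.

Group the remaining sequences by their *pattern*, the partition of $[4p]$ recording which slots are equal. Call its classes *letters*. There are $v\le2p$ of them.

**Step 2: Counting patterns.** The $F$-steps form a multigraph on the letters, whose components we call *cells*. Each cell is loopless and has even degrees. The components formed by the $N$-steps are called *buckets*. Let there be $\kappa$ cells and $b$ buckets.

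Form a multigraph $\Gamma$ whose vertices are the cells and buckets. Each letter is an edge joining its cell to its bucket. The sequence is a closed walk covering $\Gamma$, so $\Gamma$ is connected and

$$
g=v-b-\kappa+1\ge0.
$$

Only the two exceptional steps can create vertices of degree one, and such vertices are buckets. Since $\sum_z(\deg z-2)=2g-2$, we have $\sum_{\deg z\ge3}(\deg z-2)\le2g$. Therefore

$$
\max_z\deg z\le2g+2,\qquad\sum_{z:\,\deg z\ge3}\deg z\le6g. \tag{3}
$$

Each move of the walk takes a new edge to a new vertex, a new edge to an old vertex, or one of at most $2g+2$ old edges. The second case occurs exactly $g$ times, with at most $4p$ possible endpoints each time. These choices determine the pattern. The number of patterns with a given $g$ is thus at most

$$
(2g+4)^{4p}(4p)^g. \tag{4}
$$

**Step 3: Collision probabilities.** Fix a pattern. Up to a factor of at most $4$, its contribution to the expectation of (2) is

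$$
\sum_{\phi}\chi(\phi)\prod_{F\text{-steps }xy}F_{\phi(x)\phi(y)}. \tag{5}
$$

Here $\phi$ ranges over injections from letters to slots, and $\chi(\phi)$ is the probability that $h\circ\phi$ is constant on each bucket. By symmetry, $\chi(\phi)$ depends only on the layers and communities of the slots $\phi(x)$.

Call a cell and its letters *ordinary* if the cell has two letters, and *special* otherwise. Let there be $\kappa_0$ ordinary and $\kappa_1$ special cells. By (3), there are $v_1\le6g$ special letters.

Call a bucket a *link* if it consists of two ordinary letters. If $\Gamma$ is a cycle, we exclude one bucket from the links. Let $b_0$ be the number of links. Since $\Gamma$ is connected, the ordinary cells and links form $\kappa_0-b_0$ disjoint paths, each beginning and ending with a cell.

Unless $\Gamma$ is a cycle, a two-letter bucket that is not a link contains a special letter. Hence (3) gives

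$$
u:=\sum_{\beta\text{ not a link}}(|\beta|-1)=v-b-b_0\le6g.
$$

This also holds for a cycle, where $u=g=1$.

Reveal the values $h(\phi(x))$ one at a time. A value in community $k$ is conditionally uniform on at least $n_k-2p\ge n_k/2$ nodes. In each bucket, all values after the first are prescribed. Consequently,

$$
\chi(\phi)\le4^p(\alpha n)^{-u}\psi(\phi),\qquad
\psi(\phi)=\prod_{\text{links }\{x,y\}}\frac{\mathbb 1\{\theta_{\phi(x)}=\theta_{\phi(y)}\}}{n_{\theta_{\phi(x)}}}. \tag{6}
$$

The factor $\psi$ depends only on the ordinary letters.

**Step 4: Summing over slots.** As $F$ is block diagonal, each cell lies in one layer in any nonzero term. Fix $\phi$ on the ordinary letters. Fix also the community of every special letter and the layer of every special cell. Then $\chi(\phi)$ is constant over the remaining choices. We take it outside the remaining sum, and only then apply (6).

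To remove injectivity we use color coding (Alon, Yuster and Zwick, 1995). Color each unused slot independently with a uniformly random special letter. Consider a map from special letters to unused slots. The probability that it sends every letter to a slot of that color is $v_1^{-v_1}$ if the map is injective, and zero otherwise.

The remaining sum therefore equals $v_1^{v_1}$ times the expectation of a sum that factorizes over the special cells. By Lemma 7, the factor of a cell in layer $\ell$ is at most $\|F_\ell\|_F^2$ in absolute value. Now sum over the layers and communities that were fixed. Since $\|F\|_F^2\le n$ by (1), the special cells contribute at most

$$
(v_1K)^{v_1}n^{\kappa_1}\le(2pK)^{6g}n^{\kappa_1}.
$$

An ordinary cell with slots $s,s'$ contributes an even power of $F_{ss'}$, which lies in $[0,F_{ss'}^2]$. We may therefore drop injectivity for the ordinary letters. Sum along each path, starting from one end. By (1), removing the last cell together with its factor in $\psi$ costs at most $1$. The final cell costs $\|F\|_F^2\le n$. The ordinary cells thus contribute at most $n^{\kappa_0-b_0}$.

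Since $\kappa-b_0-u=1-g$ and $K\le1/\alpha$, the absolute value of (5) is at most

$$
4^p\,n\,\big[(2p)^6\alpha^{-12}/n\big]^g.
$$

For large $n$ we have $4p(2p)^6\alpha^{-12}/n\le n^{-1/3}\le e^{-p/7}$. Combining this with (4) and $n\le e^p$ gives

$$
\mathbb E\operatorname{spr}(FN)^{2p}\le4^{p+1}n\sum_{g\ge0}\big[(2g+4)^4e^{-g/7}\big]^p\le C^{2p}.\qquad∎
$$

### A.3 From the spectral radius to quadratic forms

Lemma 8 requires a hollow matrix. The following correction supplies the one we need.

**Lemma 9.** *Let $G$ be symmetric and hollow with $\|G\|\le1/2$. There is a diagonal matrix $\Delta$, with $0\le\Delta_{ss}\le2\|Ge_s\|^2$, such that*

$$
F=(I+\Delta-G)^{-1}-I
$$

*is hollow. Moreover, $\|F\|\le4\|G\|$ and $\|Fe_s\|\le4\|Ge_s\|$ for all $s$.*

*Proof.* Let $g_s$ be column $s$ of $G$ with entry $s$ removed. For diagonal $\Delta\succeq0$, define

$$
f_s(\Delta)=g_s^\top\big[(I+\Delta-G)_{(s)}\big]^{-1}g_s,
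$$

where the subscript $(s)$ removes row and column $s$. Since $I+\Delta-G\succeq I/2$, the map $f$ sends the box $\prod_s[0,2\|g_s\|^2]$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point, the Schur complement formula gives

$$
[(I+\Delta-G)^{-1}]_{ss}=(1+\Delta_{ss}-f_s(\Delta))^{-1}=1.
$$

The two bounds follow from $F=(I+\Delta-G)^{-1}(G-\Delta)$ and $\Delta_{ss}\le\|Ge_s\|$. ∎

For symmetric matrices $Y_1,\dots,Y_L$, put $Y=\sum_\ell Y_\ell$, let $\Lambda$ be the diagonal part of $\sum_\ell Y_\ell^2$, and define

$$
\Phi(Y_1,\dots,Y_L)=\sup_{\|y\|\le1}\big\{|y^\top Yy|-4(y^\top\Lambda y)^{1/2}\big\}\ge0.
$$

**Lemma 10.** *Let $G_1,\dots,G_L$ be non-random, symmetric and hollow. Suppose that $\|G_\ell\|\le\lambda_0$ for all $\ell$, and that $\sum_\ell\sum_{i\in\mathcal I_k}\|G_\ell e_i\|^2\le\lambda_0^2n_k$ for all $k$. Then $Y_\ell=X_\ell G_\ell X_\ell^\top$ satisfy*

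$$
\|\Phi(Y_1,\dots,Y_L)\|_{L_p}\le C\lambda_0.
$$

*Proof.* By scaling, take $\lambda_0=1$. For $t\ge8$, apply Lemma 9 to $G=t^{-1}\bigoplus_\ell G_\ell$. The resulting $F$ is block diagonal, $\|F\|\le1/2$, and $tF/4$ satisfies the conditions of Lemma 8. By Markov's inequality, $\operatorname{spr}(FN)<1$ with probability at least $1-(C/t)^{2p}$.

On this event, for every $z\in[0,1]$,

$$
0\ne\det(I-zFN)=\det(I+zF)\,\det\big(I_n-zX(I+zF)^{-1}FX^\top\big).
$$

The last matrix is symmetric, continuous in $z$, and equal to $I_n$ at $z=0$. It is therefore positive definite at $z=1$. Since $(I+F)^{-1}F=G-\Delta$, we obtain

$$
Y/t=XGX^\top\preceq I+X\Delta X^\top\preceq I+2\Lambda/t^2.
$$

The same argument applies to the $-G_\ell$. Hence, with probability at least $1-2(C/t)^{2p}$,

$$
|y^\top Yy|\le t+2\,y^\top\Lambda y/t\qquad\text{for all }\|y\|\le1. \tag{7}
$$

Let $\xi$ be the smallest element of $\{8,16,32,\dots\}$ such that (7) holds for all $t\ge\xi$ in this set. For $t$ in the set, a union bound gives $\mathbb P(\xi>t)\le4(C/t)^{2p}$. Thus $\|\xi\|_{L_p}\le C$.

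Given $y$, put $a=(y^\top\Lambda y)^{1/2}$. If $a\le\xi$, use (7) with $t=\xi$. Otherwise use a power of two $t\in[a,2a)$. In both cases $|y^\top Yy|\le\xi+4a$, so $\Phi\le\xi$. ∎

## Appendix B. Proofs for general concentration results

Let $Z^\varepsilon=\sum_\ell\varepsilon_\ell Z_\ell$, with independent signs. We use two standard facts (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.7).

- *Symmetrization.* For any norm and any $q\ge1$, the $L_q$ norms of $Z$ and $Z^\varepsilon$ agree within a factor $2$.
- *Kahane–Khintchine.* For fixed Euclidean vectors $z_\ell$, the $L_q$ norm of $\sum_\ell\varepsilon_\ell z_\ell$ lies between $c$ and $C\sqrt q$ times $(\sum_\ell\|z_\ell\|^2)^{1/2}$.

### B.1 Random pairing

Choose a uniformly random pairing of the nodes within each community, independently across communities. One node stays unpaired when $n_k$ is odd. Let $\pi$ be the resulting involution and $P$ its permutation matrix. Let $Q$ have one column $(e_a-e_b)/\sqrt2$ for each pair $\{a,b\}$. Then $Q^\top Q=I$ and $QQ^\top=(I-P)/2$.

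The next lemma recovers a hollow matrix from its compressions by $Q$. It plays a role similar to the corner comparison of Tikhomirov and Youssef (2016).

**Lemma 11.** *Let $Z$ be non-random, symmetric and hollow, and let $n_{\min}\ge8$. Put $\nu=\|Z\tilde\Theta\|+\|Z\|/n_{\min}$. For a unit vector $x$ and $y=Q^\top x$,*

$$
\big|x^\top Zx-4\,\mathbb E_\pi\,y^\top\mathcal H(Q^\top ZQ)y\big|\le C\nu .
$$

*Proof.* We start from

$$
4y^\top Q^\top ZQy=x^\top(Z-PZ-ZP+PZP)x.
$$

The $k$th block of $\bar P=\mathbb E_\pi P$ is $(\mathbf 1\mathbf 1^\top-I)/(n_k-1)$ for even $n_k$, and $\mathbf 1\mathbf 1^\top/n_k$ for odd $n_k$. Hence $\|\bar P-\tilde\Theta\tilde\Theta^\top\|\le2/n_{\min}$, and $\|Z\bar P\|\le2\nu$.

By independence, $\mathbb E_\pi PZP$ and $\bar PZ\bar P$ have the same off-diagonal blocks. Together these blocks have norm at most $2\|\bar PZ\bar P\|\le4\nu$.

Now consider the $k$th diagonal block $Z^{(k)}$. Put $u=Z^{(k)}\mathbf 1$, so that $\|u\|\le\sqrt{n_k}\,\nu$. For distinct $i,j\in\mathcal I_k$, let $a_t$ be the probability that $\{\pi(i),\pi(j)\}$ equals a given pair in $\mathcal I_k$ sharing $t$ nodes with $\{i,j\}$. By symmetry, this depends only on $t$ and $n_k$, and

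$$
a_2\le\frac1{n_k-1},\qquad a_1\le\frac1{2(n_k-2)},\qquad a_0\le\binom{n_k-2}2^{-1}.
$$

Summing over the three kinds of pairs shows that the $k$th diagonal block of $\mathbb E_\pi PZP$ is

$$
\mathcal H\Big[(a_2-2a_1+a_0)Z^{(k)}+(a_1-a_0)(u\mathbf 1^\top+\mathbf 1u^\top)+\tfrac12a_0(\mathbf 1^\top u)\mathbf 1\mathbf 1^\top\Big].
$$

Its norm is at most $C\nu$.

It remains to remove the diagonal of $Q^\top ZQ$, whose entry at $\{a,b\}$ is $-Z_{ab}$. The pairs in community $k$ contribute on average

$$
-\tfrac12a_2\sum_{a<b\in\mathcal I_k}(x_a-x_b)^2Z_{ab}=-\tfrac12a_2\,x^{(k)\top}\big(\operatorname{diag}(u)-Z^{(k)}\big)x^{(k)},
$$

where $x^{(k)}$ is the restriction of $x$ to $\mathcal I_k$. This is at most $C\nu\|x^{(k)}\|^2$ in absolute value. Summing over $k$ completes the proof. ∎

### B.2 Proof of Theorem 6

If $n$ is below a universal constant, take $\zeta=\|Z\|_F$. Its moment bound follows from the two standard facts and $\sum_\ell\|Z_\ell\|_F^2\le n\lambda^2$. From now on, $n$ is large.

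Fix a pairing $\pi$ and put $Y_\ell=\mathcal H(Q^\top Z_\ell Q)$. These matrices are indexed by the $m\in[n/3,n/2]$ pairs, which inherit communities. The smallest community contains a fraction at least $2\alpha/3\ge m^{-1/20}/2$ of the pairs. Also $\lceil2\log m\rceil\ge2+\log n$. So Appendix A applies in dimension $m$, for the required range of $q$.

Every community-preserving signed permutation $U$ of the pairs is induced by a relabeling $\Pi$ of the nodes, in the sense that $\Pi Q=QU$. A sign change corresponds to swapping the two nodes of a pair. Hence $(Y_\ell)_\ell$ has the law of $(X_\ell Y_\ell X_\ell^\top)_\ell$, with independent $X_\ell$ as in Appendix A. Moreover,

$$
\|Y_\ell\|\le2\|Z_\ell\|,\qquad\sum_\ell\|Y_\ell e_{\{a,b\}}\|^2\le r_a+r_b. \tag{8}
$$

Since $n_k\le3\lfloor n_k/2\rfloor$, Lemma 10 applies conditionally on the $Z_\ell$, with $\lambda_0=2\lambda$. Thus $\Phi_\pi=\Phi(Y_1,\dots,Y_L)$ satisfies $\|\Phi_\pi\|_{L_q}\le C\|\lambda\|_{L_q}$.

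For a unit vector $x$ and $y=Q^\top x$, (8) gives

$$
y^\top\Lambda y\le\sum_a x_a^2(r_a+r_{\pi(a)}).
$$

Also $\mathbb E_\pi r_{\pi(a)}\le2\lambda^2$. Put $\zeta_0=4\mathbb E_\pi\Phi_\pi+23\lambda$. By Minkowski's inequality, $\|\zeta_0\|_{L_q}\le C\|\lambda\|_{L_q}$. Lemma 11 and Jensen's inequality give, for all unit $x$,

$$
|x^\top Zx|\le\zeta_0+16\Big(\sum_ir_ix_i^2\Big)^{1/2}+C\|Z\tilde\Theta\|+C\|Z\|/n_{\min}. \tag{9}
$$

Take the supremum over $x$, use $r_i\le n\lambda^2$, and absorb the last term into the left side. This yields $\|Z\|\le C(\zeta_0+\sqrt n\,\lambda+\|Z\tilde\Theta\|)$. Since $n_{\min}\ge\sqrt n$, substituting this bound in (9) proves the theorem with $\zeta=C\zeta_0$. ∎

### B.3 Proof of Theorem 5

The first and third terms are at most $\|Z\|_{L_q}$. Jensen's inequality gives $\max_\ell\|Z_\ell\|\le\mathbb E_\varepsilon\|Z^\varepsilon\|$, so symmetrization handles the second term. This proves the lower bound.

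For the upper bound, apply Theorem 6 to the matrices $\mathcal H(Z_\ell)$. Deleting diagonals does not increase $r_i$, and at most doubles $\|Z_\ell\|$. It changes $Z$ by a matrix of norm at most $\|Z\|_{2,\infty}$. It therefore suffices to bound $\max_ir_i^{1/2}$. By Kahane–Khintchine,

$$
\max_ir_i^{1/2}\le C\max_i\mathbb E_\varepsilon\|Z^\varepsilon e_i\|\le C\,\mathbb E_\varepsilon\|Z^\varepsilon\|_{2,\infty}.
$$

Symmetrization completes the proof. ∎

### B.4 Proof of Theorem 4

Put $\hat\sigma=\|\sum_\ell Z_\ell^2\|^{1/2}$, and let $x$ be a leading unit eigenvector of $\sum_\ell Z_\ell^2$. Then $\mathbb E_\varepsilon\|Z^\varepsilon x\|\ge c\hat\sigma$, which gives the lower bound.

For the upper bound, let $H_\ell$ be fixed matrices with $d$ columns. Put $\Sigma_1=\sum_\ell H_\ell H_\ell^\top$ and $\Sigma_2=\sum_\ell H_\ell^\top H_\ell$. For $t\ge2$, the noncommutative Khintchine inequality gives

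$$
\mathbb E\Big\|\sum_\ell\varepsilon_\ell H_\ell\Big\|\le C\sqrt t\,\max_{j=1,2}\big(\operatorname{tr}\Sigma_j^{t/2}\big)^{1/t}.
$$

If both $\Sigma_j$ have norm at most $\hat\sigma^2$, their common trace is at most $d\hat\sigma^2$. Taking $t=2+\log d$ bounds the right side by $C\hat\sigma\sqrt{\log(2d)}$.

If $n_{\min}<n^{19/20}$, apply this conditionally with $H_\ell=Z_\ell$, and use $\log(2n)\le20\log(2/\alpha)$.

Otherwise, apply it with $H_\ell=Z_\ell\tilde\Theta$ to get $\mathbb E\|Z\tilde\Theta\|\le C\sqrt{\log(2K)}\,\mathbb E\hat\sigma$. Both $\lambda$ and $\max_ir_i^{1/2}$ are at most $\hat\sigma$, and $K\le1/\alpha$. Theorem 6 now gives the result. ∎

## Appendix C. Proofs of consistency and of the lower bound

We use two facts from Lei and Rinaldo (2015, Lemmas 5.1 and 5.3).

- Let $S$ and $S'$ be symmetric, where $S'$ has rank $K$ and smallest nonzero singular value $\gamma'$. Their matrices $\hat U,U$ of $K$ leading eigenvectors satisfy $\|\hat U-UO\|_F\le2\sqrt{2K}\|S-S'\|/\gamma'$ for some orthogonal $O$.
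- If $U$ has $K$ distinct rows at mutual distance at least $t$, approximate $K$-means on $\hat U$ makes at most $C\|\hat U-UO\|_F^2/t^2$ errors, provided this number is below the smallest cluster size.

Let $J$ be the set of retained nodes. It contains at least $cn/2$ nodes of each community. For $S'=(\Theta M\Theta^\top)_{JJ}$, we may therefore take $\gamma'\ge c\gamma/2$ and $t\ge\sqrt{2/n}$. The diagonal of $\Theta M\Theta^\top$ has norm at most $\gamma/(cn)$. Hence

$$
n^{-1}d(\hat\theta,\theta)\le\eta+C\big(n^{-2}+\|(S_0-\mathbb ES_0)_{JJ}\|^2/\gamma^2\big). \tag{10}
$$

If the proviso fails, (10) is trivial after enlarging $C$.

**Proof of Theorem 1.** By enlarging $C$, we may assume that $cn\ge n^{19/20}$. For $\tau\in(0,\infty]$, obtain $W_\ell^\tau$ from $W_\ell$ by zeroing the rows and columns $i$ with $w_{\ell,i}>\tau$. This operation commutes with relabeling, so Theorem 6 applies to $Z_\ell=W_\ell^\tau-\mathbb EW_\ell^\tau$.

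Since $\|W_\ell^\tau e_i\|\le w_{\ell,i}$, we have $r_i\le2\omega_i+2V$ and $\mathbb Er_i\le V$. By independence,

$$
\mathbb E\|Z\tilde\Theta\|_F^2\le\sum_\ell\mathbb E\|W_\ell^\tau\tilde\Theta\|_F^2\le\frac1{n_{\min}}\sum_i\mathbb E\omega_i\le V/c.
$$

Apply Theorem 6 with $q=2$ to the vectors supported on $J$. This is allowed because the theorem holds for all vectors simultaneously. We obtain

$$
\|Z_{JJ}\|\le\zeta'+C\max_{i\in J}\omega_i^{1/2},\qquad\mathbb E\zeta'^2\le C\Big(V+\mathbb E\max_\ell\|Z_\ell\|^2\Big). \tag{11}
$$

For (a), take $\tau=\infty$. The norm of a nonnegative symmetric matrix is at most its largest row sum, so $\|W_\ell\|\le\max_i\omega_i^{1/2}$. Thus (11) gives $\mathbb E\|Z\|^2\le CV^*$, and (10) proves the claim.

For (b), take $\tau^2=2V/(\eta\delta)$. The expected number of nodes with $\omega_i>\tau^2$ is at most $\eta\delta n/2$. With probability at least $1-\delta/2$, all such nodes are therefore discarded. On this event,

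$$
(S_0-\mathbb ES_0)_{JJ}=Z_{JJ}-B_{JJ},\qquad B=\sum_\ell\mathbb E(W_\ell-W_\ell^\tau).
$$

The matrix $B$ is nonnegative, and its entries sum to at most

$$
2\sum_{\ell,i}\mathbb E\,w_{\ell,i}\mathbb 1\{w_{\ell,i}>\tau\}\le2nV/\tau.
$$

Its row sums are constant on communities, so $\|B\|\le2V/(c\tau)\le C\tau$.

Finally, $\|Z_\ell\|\le2\tau$. By (11), $\zeta'\le C\tau/\sqrt\delta$ with probability at least $1-\delta/2$. On both events, $\|(S_0-\mathbb ES_0)_{JJ}\|^2\le C\tau^2/\delta$, and (10) completes the proof. ∎

**Proof of Corollary 2.** The quantity $w_{\ell,i}^2$ counts ordered pairs of two-edge paths starting at $i$. The union of such a pair is connected and has $j+1$ nodes, with $j\in\{2,3,4\}$. For each $j$ there are at most $Cn^j$ possible pairs, and each union contains a tree with $j$ edges. Hence $V\le CL\{(n\rho)^2+(n\rho)^4\}$, and $V/\gamma^2\le C/s^2$. Apply Theorem 1(b). ∎

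**Proof of Theorem 3.** Generate the layers independently as follows. Each node independently becomes a *hub* with probability $1/2$. Each hub picks one of the two communities uniformly, and connects to each non-hub in it independently with probability $\rho$.

The layers are block-exchangeable. Given the hubs and their choices, the edges are independent with probabilities at most $\rho$, so the tree condition holds. Separating the cases in which a common neighbor is or is not a hub gives

$$
M=\tfrac1{32}L(n-2)\rho^2\,(2I+\mathbf 1\mathbf 1^\top).
$$

Both assumptions therefore hold with an absolute constant.

Let $\theta'$ differ from $\theta\in\{1,2\}^n$ only at node $i$, and use the same hubs under both. A layer in which $i$ is a hub has the same law under $\theta$ and $\theta'$. In any other layer, let $\mu$ and $\mu'$ be the two laws of the neighborhood of one hub.

If community $k$ has $m_k$ non-hubs, a nonempty set $S$ of them has probability $\frac12\rho^{|S|}(1-\rho)^{m_k-|S|}$. Sets meeting both communities have probability zero. We bound $\sum_{S\neq\emptyset}|\mu(S)-\mu'(S)|$ in three parts.

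- For $i\notin S$, the probability changes by a factor $(1-\rho)^{\pm1}$. Nonempty sets have total mass at most $n\rho/2$ under each law, so these terms contribute at most $n\rho^2$.
- For $S=\{i\}$, both probabilities lie in $[\frac\rho2(1-n\rho),\frac\rho2]$. This term contributes at most $n\rho^2/2$.
- The larger sets containing $i$ have mass at most $n\rho^2/2$ under each law. They contribute at most $n\rho^2$.

The total variation distance is thus at most $3n\rho^2\le1/2$. Given the hubs, the neighborhoods are independent, and there are at most $Ln$ of them. The two data sets can therefore be coupled to agree with probability at least

$$
(1-3n\rho^2)^{Ln}\ge\exp(-6Ln^2\rho^2)=:a.
$$

Now draw $\theta$ uniformly from $\{1,2\}^n$. Flipping $\theta_i$ changes whether $\theta_i=\theta_j$, so any estimator decides this question wrongly with probability at least $a/2$, for every $j\ne i$. An estimate with $d$ errors is wrong on $2d(n-d)\le2d(n-1)$ ordered pairs. Hence $\mathbb E\,d(\hat\theta,\theta)/n\ge a/4$.

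By Hoeffding's inequality, $\mathbb P(n_{\min}<n/4)\le2e^{-n/8}$. Removing these membership vectors gives the stated bound. ∎
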